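# The Price of Unbounded Noise for Time Invariant Error Bounds in Recursive Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhan and Vaswani proved time-invariant error bounds for recursive recovery of sparse signal sequences in bounded noise, and suggested bounding the expected error when the noise is Gaussian. We determine how many measurements such a bound costs. The signals have length $m$, at most $S$ nonzero entries with magnitudes in a fixed interval $[1,x_{\max}]$, and at most $S_a$ support additions and removals per frame. Each frame has a fresh standard Gaussian matrix and noise level $\sigma\le 1/2$. The algorithm is given the initial signal and feeds back $m^{o(1)}$ bits. As $m\to\infty$ and then $S\to\infty$, the threshold for Gaussian noise is
$$\left(\tfrac{96}{5}\,\sigma^2 S_a S\right)^{1/3}\ln m$$
measurements per frame. Above it, an exhaustive-search algorithm has vanishing mean squared error, uniformly in time. Below it, on a suitable random sequence, every such recursive algorithm eventually does no better than the zero estimate. For noise density proportional to $\exp(-|w|^p/(p\sigma^p))$, $p\ge1$, the exponent $1/3$ becomes $2/(p+4)$, again with an exact constant. In contrast, $O(S_a\ln m)$ measurements suffice if the noise is small, bounded and independent of the matrices, or if the last $S+1$ frames may be stored.

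## I. Introduction

The number of noisy linear measurements needed to recover one sparse vector is well understood. For a vector of length $m$ with a fixed number $S$ of unit entries, a standard Gaussian matrix, and Gaussian noise of variance $\sigma^2$, the threshold is $2S\ln m/\ln(1+S/\sigma^2)$ [1]. When a sequence is measured and its support changes by only $S_a\ll S$ elements per frame, one hopes to pay for the changes alone. Recursive algorithms such as LS-CS [2] and modified-CS [3] pursue this by handing a support estimate from each frame to the next. See [4] for a review.

Errors handed on in this way could accumulate. Zhan and Vaswani [5] gave conditions under which they do not, for modified-CS and its add-LS-del refinement. Their bounds are independent of time. They need a restricted isometry condition of order $S+O(S_a)$, few small entries, an accurate first estimate, and bounded noise.

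The last assumption is discussed in [5, Sec. I-C]. With Gaussian noise, a bound of their kind cannot hold at all times simultaneously. The alternative they suggest is a time-invariant bound on the *expected* error, as for the Kalman filter, and they note that no easy way to obtain one is available for their algorithms.

We ask whether bounded noise is only a convenience of the analysis. In the setting below it is not: for recursive algorithms, Gaussian noise raises the required number of measurements by a power of $S$.

### A. Contributions

We work with fresh Gaussian matrices, nonzero magnitudes in $[1,x_{\max}]$, noise level $\sigma\le1/2$ and an exact start. We let $m\to\infty$ first and then take $S$ large. Our main result is a lower bound for all recursive algorithms with $m^{o(1)}$ bits of feedback, whatever their running time. We match it, including the constant, with an algorithm that feeds back a bounded number of indices.

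| Noise | Carried between frames | Measurements per frame, divided by $\ln m$ |
|---|---|---|
| Gaussian | nothing | $2S/\ln(1+S/\sigma^2)$ for unit entries [1] |
| Gaussian | $m^{o(1)}$ bits | $\sim(96\sigma^2S_aS/5)^{1/3}$ |
| tail exponent $p\ge1$ | $m^{o(1)}$ bits | $\sim(\sigma^pS_aS/c_p)^{2/(p+4)}$ |
| $\lVert w_t\rVert\le\frac34\sqrt n$, independent of the matrices | $O(\ln m)$ bits | $O(S_a)$ |
| tail exponent $p\ge1$ | last $S+1$ frames | $O(S_a)$ |

The constant $c_p$ is defined in (3), and the last two bounds do not depend on $S$. Thus the power of $S$ appears only when unbounded noise and recursion are combined. Below the threshold, for $n/\ln m$ large, we also find to leading order the exponent of the time for which tracking remains possible.

### B. Notation

We write $[1,m]=\{1,\dots,m\}$, and $A_J$ for the columns of $A$ indexed by $J$. The norm $\|\cdot\|$ is Euclidean. For $v\in\mathbb R^n$ we put $\langle v\rangle=(n^{-1}\sum_i|v_i|^p)^{1/p}$. The $N(0,v)$ density is $\varphi_v$. Unless stated otherwise, $O(\cdot)$, $o(\cdot)$ and "bounded" refer to $m\to\infty$ with the other parameters fixed.

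### C. Problem Definition

At each time $t\ge1$ we observe a *frame* $(A_t,y_t)$, where
$$y_t=A_tx_t+w_t. \tag{1}$$
The matrices $A_t\in\mathbb R^{n\times m}$ have independent $N(0,1)$ entries. The entries of $w_t$ are independent with density
$$f(w)\propto\exp\big(-|w|^p/(p\sigma^p)\big),\qquad p\ge1, \tag{2}$$
so that $\mathbb E|w|^p=\sigma^p$. Matrices and noise are independent over time, of each other, and of the signals.

The case $p=2$ is Gaussian noise, and $p\to\infty$ gives uniform noise, as used in the simulations of [5]. Dividing (1) by $\sqrt n$ gives the normalization of [5].

Let $\mathcal N_t$ be the support of $x_t$. A sequence is *admissible* if, at all times, $|\mathcal N_t|\le S$, at most $S_a\le S$ indices are added, at most $S_a$ are removed, and all nonzero magnitudes lie in $[1,x_{\max}]$. The values may otherwise change arbitrarily.

A *recursive algorithm with $B$ bits* has a state $z_t\in\{0,1\}^B$. The initial state may be any function of $x_0$. The pair $(z_t,\hat x_t)$ is a measurable function of $(t,z_{t-1},A_t,y_t)$ and of independent random coins. A family of algorithms, one for each $m$, is *stable* if
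$$\sup_{\text{admissible }(x_t)}\ \sup_{t\ge1}\ \mathbb E\|\hat x_t-x_t\|^2\longrightarrow0 .$$

**Remark 1.1 (What counts as feedback).** Past matrices and measurements are available only through the state. Both algorithms of [5] feed back just a support estimate. They therefore use $m^{o(1)}$ bits whenever that estimate has $m^{o(1)}$ elements, for instance at most $n=O(\ln m)$ elements.

### D. Other Related Work

Memory lower bounds are known for sparse regression [6] and for many other problems [7], [8], [9]; see also the survey [10]. The bounds in [6]–[9] concern a fixed parameter that must be learned from scratch. Our algorithm starts with the exact answer, so we must prove both that it loses the answer and that it takes much longer to regain it. To our knowledge, no earlier result gives the threshold for this problem or its dependence on the noise tail.

Several ideas in the proofs come from elsewhere:

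- Comparing two rare transition rates goes back to Hellman and Cover [11].
- Noise bursts that overwhelm a decoder appear in the sequential decoding bound of Jacobs and Berlekamp [12].
- Lemma D.1 is a continuous version of presampling and of the density-restoring partition [13], [14], [15].
- The Hölder step in Appendix E follows Arimoto's converse [16], and the final averaging is a soft-covering argument [17].
- The algorithm uses the sunflower lemma [18].

### E. Paper Organization

Sec. II gives the algorithm, the constants and the single-frame bounds. Sec. III contains the stability results. Sec. IV gives the lower bound and the resulting threshold, followed by a discussion. Sec. V concludes. The proofs are in the Appendix.

## II. List Tracking for Recursive Reconstruction

### A. The Algorithm

For $J\subseteq[1,m]$ let
$$\operatorname{res}_t(J)=\min\big\{\langle y_t-(A_t)_J\beta\rangle:\ 1\le|\beta_i|\le x_{\max}\text{ for all }i\big\}.$$
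Given a set $\mathcal T$, let $\operatorname{Est}_t(\mathcal T)$ be a smallest set $J$ with $|J|\le S$, $|J\setminus\mathcal T|\le S_a$ and $\operatorname{res}_t(J)\le3/4$. It is undefined if there is no such set. All ties are broken by a fixed rule.

A *sunflower with core $K$* is a family of distinct sets whose pairwise intersections all equal $K$. The parts outside $K$ are its *petals*.

**Algorithm 1 (List tracking, with integer parameter $D\ge1$).** Set $\mathcal L_0=\mathcal N_0$, and $\mathcal L_t=\emptyset$ for $t<0$. For $t\ge1$, do:

1. *Predict.* Set $\mathcal T_t=\mathcal L_{t-1}\cup\dots\cup\mathcal L_{t-D}$.
2. *Estimate.* Set $\hat{\mathcal N}_t=\operatorname{Est}_t(\mathcal T_t)$, or $\emptyset$ if this is undefined. Output the least squares estimate on $\hat{\mathcal N}_t$, with entries clipped to $[-x_{\max},x_{\max}]$.
3. *List.* Group the sets $J$ with $1\le|J|\le S$ by the pair $(|J|,|J\setminus\mathcal T_t|)$. Go through each group in order of increasing $\operatorname{res}_t$. *Reject* $J$ if it forms a sunflower with $D$ sets already kept in its group. Otherwise keep it.
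4. *Guess and feed back.* Let $\mathcal L_t$ be the union of all kept sets and one fresh, uniformly random $S$-subset of $[1,m]$. Feed back $\mathcal L_t,\dots,\mathcal L_{t-D+1}$.

The sunflower lemma [18] states that any family of more than $s!D^s$ sets of size $s$ contains a sunflower with $D+1$ members. Hence $|\mathcal L_t|\le S(S+1)S!D^S+S$, and the state has $O(\ln m)$ bits.

### B. Some Definitions

Let $g\sim N(0,1)$. For $\lambda\ge0$ put $\Gamma(\lambda)=-\ln\mathbb Ee^{-\lambda|g|^p}$. Let $\nu_\lambda$ be the law with density $e^{\Gamma(\lambda)-\lambda|g|^p}$ relative to $N(0,1)$. Its $p$-th absolute moment is $\Gamma'(\lambda)$. Its Kullback–Leibler divergence from $N(0,1)$ is
$$u(\lambda)=\Gamma(\lambda)-\lambda\Gamma'(\lambda).$$

We have $\Gamma''<0$, and integration by parts gives $\lambda\Gamma'(\lambda)\le1/p$. Rescaling gives $\Gamma(\lambda)=p^{-1}\ln\lambda+O(1)$ as $\lambda\to\infty$. So $u$ increases continuously from $0$ to $\infty$, and
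$$\psi(u(\lambda)):=\Gamma'(\lambda)^{1/p}$$
defines a continuous decreasing function on $[0,\infty)$. It satisfies $\psi(0)\ge\sqrt{2/\pi}>3/4$, and $\psi(u)=O(e^{-u})$ as $u\to\infty$.

**Definition 2.1.** Let $u_0$ solve $\psi(u_0)=3/4$. For $\kappa>0$ and integers $j\ge0$, put
$$c_p=\frac1p\int_0^\infty u^{p/2}\psi(u)^p\,du,\qquad \Lambda=\frac{c_p\,\kappa^{2+p/2}}{\sigma^pS_a},\qquad r_j=\sqrt{\max(j,1)}\;\psi\!\left(\frac{j+1}{\kappa}\right). \tag{3}$$

For $p=2$, the law $\nu_\lambda$ is $N(0,v)$ with $v=\psi^2$ and $u=(v-1-\ln v)/2$. Thus $u_0>1/15$, and integration by parts gives
$$c_2=\frac1{16}\int_0^1(v-1-\ln v)^2\,dv=\frac5{96}.$$

### C. Error Bounds at Time $t$

In the next two lemmas $n=\lceil\kappa\ln m\rceil$. The signal, the noise vector and a set $\mathcal T$ of bounded size are fixed, and only $A_t$ is random. The bounds are uniform in the fixed quantities.

**Lemma 2.2 (Estimation step).** *Let $\kappa\ge(S_a+1)/u_0$ and $\langle w_t\rangle\le3/4$. With probability at least $1-m^{-1+o(1)}$, the set $\operatorname{Est}_t(\mathcal T)$ equals $\mathcal N_t$ if $|\mathcal N_t\setminus\mathcal T|\le S_a$, and is undefined otherwise.*

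**Lemma 2.3 (List step).** *Consider step 3 with $\mathcal T_t=\mathcal T$. Let $K\subsetneq\mathcal N_t$, and let $|\mathcal N_t\setminus(K\cup\mathcal T)|\le j\le|\mathcal N_t\setminus K|$. If $\langle w_t\rangle\le r_j$, then $\mathcal N_t$ is rejected with core $K$ with probability at most $m^{-D+o(1)}$.*

Both proofs are in Appendix A.

## III. Stability over Time Results

### A. Unbounded Noise

**Theorem 3.1 (Stability of list tracking).** *Fix $p\ge1$, $\sigma\le1/2$, $S_a$ and $\eta\in(0,1)$. There is a $\kappa_0$, depending only on these, with the following property. Consider Algorithm 1 under (1) and (2), for any fixed $S$ and $x_{\max}$. Suppose that*

1. *(number of measurements) $n=\lceil\kappa\ln m\rceil$ with $\kappa\ge\kappa_0$;*
2. *(algorithm parameter) $D=\lceil\Lambda\rceil$.*

*Then $\mathbb P(\hat{\mathcal N}_t\ne\mathcal N_t)\to0$ and $\mathbb E\|\hat x_t-x_t\|^2\to0$, uniformly over admissible sequences and*

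1. *over all $t\le m^{(1-\eta)\Lambda}$;*
2. *over all $t\ge1$, if $S\le(1-\eta)\Lambda$.*

The proof is in Appendix B.

### B. Bounded Noise, or Stored Frames

**Proposition 3.2.** *Let $n=\lceil\kappa\ln m\rceil$ with $\kappa\ge(S_a+1)/u_0$, and fix any $S$ and $x_{\max}$.*

1. *(bounded noise) Replace (2) by any noise sequence with $\|w_t\|\le\frac34\sqrt n$ that is independent of the matrices and the coins. Then Algorithm 1 with $p=2$ and $D=S+1$ is stable.*
2. *(stored frames) Under (2) with $\sigma\le1/2$, some algorithm that stores $\mathcal N_0$ and the last $S+1$ frames is stable.*

For $p=2$, the choice $\kappa=15(S_a+1)$ suffices. The proof is in Appendix C.

## IV. A Lower Bound for All Recursive Algorithms

### A. Signal Change Assumptions

Choose $S$ disjoint *bins* in $[1,m]$, each of size $\lfloor m/S\rfloor$. Give *tokens* $k=1,2,\dots$ independent positions $\theta_k$, with $\theta_k$ uniform in bin $k\bmod S$. The tokens *alive* at time $t$ are
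$$\mathcal W_t=\{tS_a+1,\dots,tS_a+S\}.$$
Let $x_t$ equal one at their positions and zero elsewhere.

Thus the $S_a$ oldest support elements are redrawn in each frame. Every realization is admissible, has no small entries, and satisfies $\|x_t\|^2=S$.

### B. Instability Result

**Theorem 4.1.** *Fix $p\ge1$, $\sigma>0$, $S_a$ and $\eta\in(0,1)$. There is a $\kappa_0$, depending only on these, with the following property. Fix $\gamma\in[0,1)$ and put $M=m^{1-\gamma}$. Assume (1), (2) and the signal model of Sec. IV-A. Suppose that*

1. *(feedback) the algorithm is recursive with $B\le m^{\gamma+o(1)}$ bits;*
2. *(number of measurements) $n\le\lceil\kappa\ln M\rceil$ for a fixed $\kappa\ge\kappa_0$;*
3. *(support size) $S$ is fixed and $S\ge(1+\eta)\Lambda$.*

*Then, uniformly over such algorithms and over all $t\ge M^{(1+\eta)\Lambda}$,*
$$\mathbb E\|\hat x_t-x_t\|^2\ge S-o(1).$$

The proof is in Appendices D and E. Take $\gamma=0$, and apply Theorems 3.1 and 4.1 with $\Lambda=S/(1-\eta)$ and $\Lambda=S/(1+\eta)$ respectively. This gives the threshold.

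**Corollary 4.2.** *Fix $p\ge1$, $\sigma\le1/2$, $S_a$ and $x_{\max}\ge1$. Let $\kappa^*(S)$ be the infimum of those $\kappa$ for which some recursive algorithm with $m^{o(1)}$ bits and $n=\lceil\kappa\ln m\rceil$ is stable. As $S\to\infty$,*
$$\kappa^*(S)\sim\left(\frac{\sigma^pS_aS}{c_p}\right)^{2/(p+4)}.$$
*For Gaussian noise, $\kappa^*(S)\sim(96\sigma^2S_aS/5)^{1/3}$.*

### C. Discussion

The exponent has a simple informal explanation. Suppose the algorithm is missing $j$ support elements. The noise can hide them for one more frame by cancelling their columns. For $j$ of order $\kappa$, this has probability about $m^{-\Theta(\kappa j^{p/2}/\sigma^p)}$. The backlog then grows by $S_a$. Once it exceeds what one frame can resolve, it persists without further help from the noise. Multiplying the probabilities of all these frames gives a loss rate of about $m^{-\Lambda}$.

A recursive algorithm that has lost the support regains it at a rate of at most about $m^{-S}$, which blind guessing attains. The threshold is the point $\Lambda=S$ at which the two rates balance. Small bounded noise cannot cancel the columns, and stored frames make recovery fast. This is why both cases of Proposition 3.2 escape the bound.

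**Remark 4.3 (Relation to [5]).** Theorem 4.1 does not contradict [5], where the noise is bounded and every matrix satisfies a restricted isometry condition. It limits any extension of those results to expected error under (1) and (2), for modified-CS or any other algorithm with comparable feedback. Our positive results hold for each sequence and each time, on average over the matrices. They are not deterministic guarantees like those of [5].

**Remark 4.4 (Time scales).** Below the threshold, and for large $\kappa$, the best algorithm tracks for $m^{(1\pm\eta)\Lambda}$ frames. This is a long time. The lower bound rules out time-invariant guarantees, but it does not predict early failure.

## V. Conclusions and Future Work

With fresh Gaussian matrices and limited feedback, the tail of the noise sets the cost of a time-invariant error bound. We found this cost to leading order in the limit where $m\to\infty$ before $S\to\infty$.

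We have not treated supports that grow with $m$, or a single fixed matrix. Algorithm 1 searches over all supports and assumes that there are no small nonzero entries. It would be useful to know whether an efficient algorithm attains the same threshold, and whether slowly growing entries change the constant.

## Appendix

### A. Proof of Lemmas 2.2 and 2.3

Fix $u=u(\lambda)>0$ and $j\ge1$. Let $v\ge j$, $y\in\mathbb R^n$ and $G\sim N(0,I_n)$. Each $|y_i+\sqrt vG_i|$ stochastically dominates $\sqrt j|g|$. Markov's inequality therefore gives
$$\mathbb P\big(\langle y+\sqrt vG\rangle\le\sqrt j\,\psi(u)+S/n\big)\le e^{n\lambda(\psi(u)+S/n)^p-n\Gamma(\lambda)}=O(e^{-nu}). \tag{4}$$

Let $\operatorname{res}^\circ$ be $\operatorname{res}_t$ with each $|\beta_i|$ restricted to a grid of mesh $n^{-2}$ in $[1,x_{\max}]$. Outside an event of probability smaller than every power of $1/m$, all entries of $A_t$ have magnitude at most $n$. In that case $\operatorname{res}^\circ(J)\le\operatorname{res}_t(J)+S/n$ for all $|J|\le S$.

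Let $\Pi$ be a subset of $J\setminus\mathcal N_t$ or of $\mathcal N_t\setminus J$, with $|\Pi|\ge j$. For each grid vector $\beta$, the columns in $\Pi$ contribute a term $\sqrt vG$ with $v\ge j$ to the residual. There are $m^{o(1)}$ grid vectors. So, conditionally on all columns outside $\Pi$, (4) gives
$$\mathbb P\big(\operatorname{res}^\circ(J)\le\sqrt j\,\psi(u)+S/n\big)\le m^{-\kappa u+o(1)}. \tag{5}$$

*Lemma 2.2.* There are $O(m^{S_a})$ sets $J$ with $|J|\le S$ and $|J\setminus\mathcal T|\le S_a$. Apply (5), with $j=1$ and $u=u_0$, to each one that does not contain $\mathcal N_t$. With probability at least $1-m^{-1+o(1)}$, none of these has $\operatorname{res}_t(J)\le3/4$. Every set eligible for $\operatorname{Est}_t(\mathcal T)$ then contains $\mathcal N_t$. Since $\operatorname{res}_t(\mathcal N_t)\le\langle w_t\rangle\le3/4$, the claim follows.

*Lemma 2.3.* A rejection with core $K$ gives $D$ disjoint petals $\Pi$, all disjoint from $\mathcal N_t$, with
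$$\operatorname{res}_t(K\cup\Pi)\le\operatorname{res}_t(\mathcal N_t)\le r_j.$$
The sets $K\cup\Pi$ lie in the same group as $\mathcal N_t$. Hence each petal has size $|\mathcal N_t\setminus K|\ge\max(j,1)$ and has at most $j$ elements outside $\mathcal T$. There are $O(m^{jD})$ choices of such petals.

Given the columns in $\mathcal N_t$, the values $\operatorname{res}^\circ(K\cup\Pi)$ for disjoint petals are independent. By (5) with $u=(j+1)/\kappa$, each is at most $r_j+S/n$ with probability at most $m^{-j-1+o(1)}$. A union bound finishes the proof. ∎

### B. Proof of Theorem 3.1

Call $t$ *locked* if $\mathcal N_t\subseteq\mathcal L_t$. Time $0$ is locked. Let $\pi_d$ be the supremum, over $\tau$ and admissible sequences, of the probability that $\tau$ is locked and the next $d$ times are not. The random guess locks any time with conditional probability at least $m^{-S}$. Splitting according to the last locked time gives
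$$\mathbb P(t\text{ is not locked})\le D\pi_1+\pi_D\sum_{i=0}^{t-1}(1-m^{-S})^i\le D\pi_1+\pi_D\min(t,m^S). \tag{6}$$

*The cost of one frame.* The variable $\sum_i|(w_t)_i|^p/(p\sigma^p)$ has a gamma law with shape $n/p$. The Chernoff bound gives $\mathbb P(\langle w_t\rangle>r_j)\le m^{-e_j}$, where
$$e_j=\frac\kappa p(\xi_j-1-\ln\xi_j),\qquad \xi_j=\max\{1,(r_j/\sigma)^p\}.$$
Choose $u_1>1$ with $p^{-1}\int_{1/u_1}^{u_1}u^{p/2}\psi(u)^p\,du>(1-\eta/2)c_p$. For large $\kappa$, two facts hold.

(a) For $0\le j\le u_1\kappa$ we have $r_j\ge3/4$, and hence $e_j\ge1$. For $j+1\le u_0\kappa$ this follows from the definition of $u_0$. For the remaining $j$ it follows from $r_j\ge\sqrt{u_0\kappa-1}\,\psi(u_1+1)$.

(b) If one $j$ is chosen from each block $\{(i-1)S_a+1,\dots,iS_a\}$ contained in $[1,u_1\kappa]$, then $\sum e_j\ge(1-\eta/2)\Lambda$. Indeed, as $\kappa\to\infty$, uniformly for $j/\kappa\in[1/u_1,u_1]$,
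$$e_j\sim\frac{\kappa^{1+p/2}}{p\sigma^p}\,(j/\kappa)^{p/2}\,\psi(j/\kappa)^p,$$
and these terms form a Riemann sum with mesh $S_a/\kappa$.

*The cost of a run.* Suppose $\tau$ is locked and $\tau+1,\dots,\tau+D$ are not. At each of these times $\mathcal N_t$ is rejected, with some core $K_t\subseteq\mathcal L_t$. Put $j_\tau=0$ and
$$j_t=\big|\mathcal N_t\setminus(K_t\cup\mathcal L_\tau\cup\dots\cup\mathcal L_{t-1})\big|.$$
At most $S_a$ indices are added per frame, so $j_t\le j_{t-1}+S_a$.

The lists in this formula are contained in $\mathcal T_t$, so Lemma 2.3 applies with $j=j_t$. There are at most $2^S$ cores. Thus, given the past, the run continues at time $t$ with $j_t=j$ with probability at most $m^{-\min(e_j,D)+o(1)}$. By (a), $\pi_1=o(1)$.

If all $j_t\le u_1\kappa$, then $\sum_te_{j_t}\ge D$ by (a). Otherwise $(j_t)$ visits every block in (b). In both cases $\sum_t\min(e_{j_t},D)\ge(1-\eta/2)\Lambda$. There are boundedly many sequences $(j_t)$, so
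$$\pi_D\le m^{-(1-\eta/2)\Lambda+o(1)}.$$

*Conclusion.* The right side of (6) now tends to zero in both ranges of $t$. If $t-1$ is locked, then $|\mathcal N_t\setminus\mathcal T_t|\le S_a$. Also $\langle w_t\rangle\to\sigma\le1/2$ in probability. Lemma 2.2 therefore gives $\mathbb P(\hat{\mathcal N}_t\ne\mathcal N_t)\to0$.

The least squares error on the true support tends to zero in probability, because $n\to\infty$ with $S$ fixed. The clipped output is bounded, so the mean squared error also tends to zero. ∎

### C. Proof of Proposition 3.2

*Bounded noise.* Condition on the noise. For $j\le S_a$ we have $r_j\ge3/4\ge\langle w_t\rangle$. Lemma 2.3 gives $\pi_D\le\pi_1\le m^{-S-1+o(1)}$. The claim follows from (6), as in the conclusion of Appendix B.

*Stored frames.* For $t\le S+1$, iterate $\operatorname{Est}$ starting from $\mathcal N_0$. For later $t$, start a run from every set of size at most $S$, and iterate $\operatorname{Est}$ through the last $S+1$ frames. Discard any run that becomes undefined. Use the final set of any surviving run, with clipped least squares.

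With probability $1-o(1)$, all these frames have $\langle w\rangle\le3/4$. Condition on such noise. By Lemma 2.2, the run started from the true support is correct throughout with probability $1-o(1)$.

By the same lemma, a given run returns a wrong set in all $S+1$ frames with probability at most $m^{-S-1+o(1)}$. There are $O(m^S)$ runs, so with probability $1-o(1)$ none does. Every surviving run is then correct at some time, and from that time on it coincides with the correct run. ∎

### D. The Columns That an Algorithm Can Remember

Assume the setting of Theorem 4.1. We condition on the coins, so that the algorithm is deterministic. By adding rows that it ignores, we take $n=\lceil\kappa\ln M\rceil$.

Append to $z_t$ the set $\mathcal O(z_t)$ of indices of the $\lceil\ln m\rceil$ largest entries of $\hat x_t$ in magnitude. The bound on $B$ still holds. Every other entry has magnitude at most $\|\hat x_t\|/\sqrt{\ln m}$. So if $\mathcal O(z_t)\cap\mathcal N_t=\emptyset$, then
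$$\|\hat x_t-x_t\|^2\ge S+\|\hat x_t\|^2-\frac{2S\|\hat x_t\|}{\sqrt{\ln m}}\ge S-\frac{S^2}{\ln m}. \tag{7}$$

Let $\mu$ be the law of a standard Gaussian matrix $A$. We write $\mu(\cdot\mid A_I)$ for integration over the columns outside $I$. Put $b=\lceil\ln^2m\rceil$.

**Lemma D.1 (Partition).** *Let $F$ be a measurable map from matrices to $\{0,1\}^B$. Each matrix can be given a label, either a set $I\subseteq[1,m]$ or a symbol $\perp$, so that the following hold. Write $\mathcal C_{z,I}$ for the set of matrices with $F=z$ and label $I$.*

1. *If $\mathcal C_{z,I}\neq\emptyset$, then $\mathcal O(z)\subseteq I$ and $|I|\le|\mathcal O(z)|+B+b$.*
2. *For every $V\subseteq[1,m]$, we have $\mu(\mathcal C_{z,I}\mid A_{I\cup V})\le2^{|V|}\mu(\mathcal C_{z,I}\mid A_I)$.*
3. *For every $V\subseteq[1,m]$, we have $\mu(\text{label}=\perp\mid A_V)\le2^{|V|-b}$.*

*Proof.* Fix $z$ and start with $\mathcal R=F^{-1}(z)$. Visit the sets $I\supseteq\mathcal O(z)$ in order of nonincreasing size, and put $\delta_I=2^{|I\setminus\mathcal O(z)|-B-b}$. At $I$, remove from $\mathcal R$ all matrices with $\mu(\mathcal R\mid A_I)>\delta_I$, and give them the label $I$. Matrices that are never removed get the label $\perp$.

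The removal test depends only on $A_I$. So after $I$ is visited, $\mu(\mathcal R\mid A_I)\le\delta_I$ everywhere, and this persists as $\mathcal R$ shrinks. Removal requires $\delta_I<1$, which proves claim 1.

For claim 2 we may assume $V\not\subseteq I$. If the test at $I$ fails for the given $A_I$, both sides vanish. Otherwise $\mu(\mathcal C_{z,I}\mid A_I)>\delta_I$. The left side is at most $\delta_{I\cup V}\le2^{|V|}\delta_I$, because $I\cup V$ was visited earlier.

For claim 3, the final $\mathcal R$ satisfies $\mu(\mathcal R\mid A_{\mathcal O(z)\cup V})\le2^{|V|-B-b}$. Average over the columns outside $V$ and sum over $z$. ∎

The construction has finitely many steps. By Fubini's theorem it is jointly measurable in any parameter on which $F$ depends measurably.

*Hidden tokens.* For a set $U\subseteq\mathcal W_t$ of *hidden* tokens, put
$$y_t^U=y_t-\sum_{k\in\mathcal W_t\setminus U}(A_t)_{\theta_k}.$$
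Once $z_{t-1}$, $y_t^U$ and the positions of $\mathcal W_t\setminus U$ are fixed, $z_t$ is a function of $A_t$. Let $I_t^U$ be the label that Lemma D.1 assigns to $A_t$ for this function. A token $k\in U$ is *hit* if $\theta_k\in I_t^U$.

We will also change the law of some frames. A frame *has hidden set $U$ and density $h$* if, given the past and all positions, the following hold:

- The $n$ rows of $((A_t)_{\theta(U)},y_t^U)$ are independent, with positive density $h(a,y)$ relative to $N(0,I_{|U|})\otimes dy$.
- The other columns are standard Gaussian, independent of each other and of these rows.

An *ordinary* frame, one that follows (1), has this form for every $U$, with $h=f(y-\sum_ka_k)$. For any frame with hidden set $U$, claim 3 gives
$$\mathbb P(I_t^U=\perp)\le2^{S-b}, \tag{8}$$
which is smaller than every power of $1/m$. For $H\subseteq U$, let $h^H$ be the marginal density of $(a_H,y)$.

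**Lemma D.2 (Comparison).** *Consider boundedly many frames $\tau<t\le\tau'$, with fixed hidden sets $U_t$ and densities $h_t$. Fix sets $H_t\subseteq U_t$. Suppose that each token of $H_t$ is born after $\tau$, and lies in $U_s\setminus H_s$ at every $s<t$ at which it is alive.*

*Let $\mathcal E$ be the event that, in each of these frames, the label is not $\perp$ and the hit tokens are exactly $H_t$. For any positive probability densities $q_t$ on $\mathbb R$, let $Y$ be the product of $h_t^{H_t}(a_{H_t},y)/q_t(y)$ over all rows of all these frames. Then*
$$\mathbb E[\mathbf 1_{\mathcal E}/Y]\le M^{-\sum_t|H_t|+o(1)}.$$

*Proof.* Consider one frame, and condition on all positions and on the previous state. A bar denotes a product over rows. Fix a next state $z$ and a label $I$ with $I\cap\theta(U)=\theta(H)$. Let $\mathcal C_y$ be the corresponding set of matrices when $y_t^U=y$.

The function $\bar h\bar q/\bar h^H$ depends on $A$ only through $A_{\theta(U)}$. By claim 2 of Lemma D.1,
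$$\int\mathbb E_\mu\!\left[\mathbf 1_{\mathcal C_y}\frac{\bar h\bar q}{\bar h^H}\right]dy\le2^S\!\int\mathbb E_\mu\!\left[\mu(\mathcal C_y\mid A_I)\frac{\bar h\bar q}{\bar h^H}\right]dy=2^S\!\int\mu(\mathcal C_y)\,\bar q(y)\,dy.$$
The equality follows by integrating out the columns in $\theta(U\setminus H)$, which lie outside $I$.

Multiply over the frames and sum over the sequences of states and labels. This gives
$$\mathbb E[\mathbf 1_{\mathcal E}/Y]\le2^{S(\tau'-\tau)}\,\mathbb P_0(\mathcal E).$$
Here $\mathbb P_0$ is the law under which, in these frames, $A_t\sim\mu$ and $y_t^{U_t}\sim\bar q_t$ are drawn independently of each other, of the past and of the positions.

Under $\mathbb P_0$, the labels up to time $t$ are generated without using the positions of $H_t$. These positions are therefore independent of those labels and of the positions of all earlier $H_s$. Conditionally on these, they all fall in $I_t^{U_t}$ with probability at most
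$$\left(\frac{\lceil\ln m\rceil+B+b}{\lfloor m/S\rfloor}\right)^{|H_t|}\le M^{-|H_t|+o(1)}.$$
Keep only these inclusion requirements in $\mathcal E$, and apply the bound successively from the last frame to the first. ∎

Suppose $h$ is symmetric in the coordinates of $a$. Call the frame *opaque* if $\kappa\,\mathbb E\ln(h/h^\emptyset)<|U|$.

**Lemma D.3 (No first hit in an opaque frame).** *Consider frames $\tau<t\le\tau'$ with hidden sets and densities as in Lemma D.2. Suppose the last frame is opaque, and every token hidden in it was born after $\tau$ and has been hidden since its birth. Then the probability that the first hit or label $\perp$ occurs in the last frame is $o(1)$.*

*Proof.* In the last frame, let $j=|U|$, and let $R_l=\mathbb E\ln(h^H/h^\emptyset)$ for $|H|=l$. By the chain rule, $R_l-R_{l-1}$ is the expected divergence from $N(0,1)$ of the law of $a_l$ given $(a_1,\dots,a_{l-1},y)$. By symmetry and convexity of divergence, this increment is nondecreasing in $l$. Hence $\kappa R_l\le(l/j)\kappa R_j<l$ for $l\ge1$.

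Fix a hit set $H$ of size $l\ge1$ in the last frame, and choose $\rho$ with $\kappa R_l<\rho<l$. Apply Lemma D.2 with all earlier hit sets empty and $q_t=h_t^\emptyset$. By the law of large numbers, $\ln Y/\ln M\to\kappa R_l$ in probability. Thus
$$\mathbb P(\mathcal E)\le\mathbb P(Y>M^\rho)+M^\rho\,\mathbb E[\mathbf 1_{\mathcal E}/Y]=o(1).$$
Sum over $H$ and use (8). ∎

### E. Proof of Theorem 4.1

Put $L=\lceil S/S_a\rceil$. No token is alive at both $t$ and $t+L$. Call frame $t$ *quiet* if, with $U=\mathcal W_t$, its label is not $\perp$ and no token is hit. Call time $t$ *blind* if frames $t-L+1,\dots,t$ are all quiet.

By (7) and claim 1 of Lemma D.1, it suffices to show that $t$ is blind with probability $1-o(1)$. We take $\kappa$ large throughout, so that in particular $S\ge\Lambda\ge\kappa^2$.

**Step 1: A burst of noise makes the algorithm blind.**

Let $q_C(y)=1/(\pi(1+y^2))$. In an ordinary frame with $j$ hidden tokens,
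$$\mathbb E\ln(h/h^\emptyset)\le\mathbb E\ln(h/q_C)\le\ln\big(\pi f(0)(1+j+\mathbb Ew^2)\big).$$
Such a frame is therefore opaque whenever $j\ge j^*:=2\kappa\ln\kappa$. Note that $S>j^*$.

For $1\le j<j^*$, choose $\lambda$ with $u(\lambda)=(j-\frac12)/\kappa$. Define a *masking* frame by
$$h(a,y)=f(y)\exp\Big(\Gamma(\lambda)-\lambda\Big|\,j^{-1/2}\sum_ka_k\Big|^p\Big).$$
In such a frame the noise cancels the hidden columns. It is opaque, since $\mathbb E\ln(h/h^\emptyset)=u(\lambda)<j/\kappa$. By Minkowski's inequality, its divergence per row from an ordinary frame is
$$d_j=u(\lambda)+\mathbb E\ln\frac{f(y)}{f(y-\sum_k a_k)}\le\frac j\kappa+\frac{\big(\sqrt j\,\psi((j-\frac12)/\kappa)+\sigma\big)^p}{p\sigma^p}.$$

Sum over the positive multiples $j<j^*$ of $S_a$. Use $(x+\sigma)^p\le(1+\eta/8)x^p+C$, where $C$ depends only on $p,\sigma,\eta$. The terms containing $\psi$ form Riemann sums, which converge because $\psi$ is continuous and decays exponentially. As $\kappa\to\infty$,
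$$\kappa\sum_jd_j\le(1+\eta/8+o(1))\Lambda+O(\kappa^2\ln^2\kappa)\le(1+\eta/4)\Lambda. \tag{9}$$

A *slot* consists of $2L$ frames $t_0+1,\dots,t_0+2L$. In each of them, hide the living tokens born after $t_0$. There are $\min(iS_a,S)$ such tokens in frame $t_0+i$. A *burst* in the slot replaces the frames with fewer than $j^*$ hidden tokens by masking frames.

Under a burst, every frame of the slot is opaque. By Lemma D.3, with probability $1-o(1)$ there is no hit and no label $\perp$ in the slot. Its last $L$ frames are ordinary and have all living tokens hidden. So $t_0+2L$ is blind with probability $1-o(1)$.

**Step 2: Blindness lasts.**

Suppose all frames after $\tau-L$ are ordinary. We claim that
$$\mathbb P(\tau\text{ is blind and }\tau+1\text{ is not})=o(1), \tag{10}$$
$$\mathbb P(\tau\text{ is blind and none of }\tau+1,\dots,\tau+2LS\text{ is})\le M^{-(1-\eta/8)S+o(1)}. \tag{11}$$
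Every token alive after $\tau$ was born after $\tau-L$. So (10) is Lemma D.3 for the frames $\tau-L+1,\dots,\tau+1$, with all living tokens hidden.

For (11), by (8) we may discard the event that any of the boundedly many relevant labels $I_t^U$ is $\perp$. For $t>\tau$, define successively
$$U_t=\mathcal W_t\setminus(H_{\tau+1}\cup\dots\cup H_{t-1}),$$
and let $H_t$ be the set of tokens hit with this hidden set.

Suppose $2L$ consecutive frames have no hit. In the last $L$ of them, all previously hit tokens are dead, so these $L$ frames are quiet. On the event in (11), therefore, the count $s_t=\sum_{\tau<i\le t}|H_i|$ reaches at least $S$ by time $\tau+2LS$. Let $\tau'$ be the first time it does so.

There are boundedly many possibilities for $\tau'$ and $(H_t)$. Fix one, and prepend the $L$ quiet frames, with $s_t=0$ there. Lemma D.2 applies to the resulting event $\mathcal E$, and gives $\mathbb E[\mathbf 1_{\mathcal E}/Y]\le M^{-S+o(1)}$ for any choice of the $q_t$. Put $\alpha=16/\eta$. We choose the $q_t$ to make $\mathbb EY^{\alpha-1}$ small.

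For $t<\tau'$, let $l=|H_t|$ and $v=|U_t\setminus H_t|\ge S-s_t\ge1$. Then $h_t^{H_t}=(\varphi_v*f)(y-X)$, where $X\sim N(0,l)$ is the sum of the coordinates in $H_t$. Take $q_t=\varphi_{v+\alpha l}*f$. The function $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is jointly convex, so Jensen's inequality removes the convolution with $f$. For one row,
$$\mathbb E\big(h_t^{H_t}/q_t\big)^{\alpha-1}\le\mathbb E_X\!\int\varphi_v(y-X)^\alpha\,\varphi_{v+\alpha l}(y)^{1-\alpha}\,dy=(1+\alpha l/v)^{(\alpha-1)/2}.$$
The equality uses $\mathbb E_X\varphi_v(y-X)^\alpha=\alpha^{-1/2}(2\pi v)^{(1-\alpha)/2}\varphi_{(v+\alpha l)/\alpha}(y)$. Moreover,
$$1+\frac{\alpha l}{v}\le\Big(1+\frac lv\Big)^\alpha\le\Big(\frac{S-s_{t-1}}{S-s_t}\Big)^\alpha,$$
and the product of the right sides over $t<\tau'$ is at most $S^\alpha$.

For $t=\tau'$, take $q_t=q_C$. For one row,
$$\mathbb E\big(h_t^{H_t}/q_C\big)^{\alpha-1}\le(\pi f(0))^{\alpha-1}\,\mathbb E(1+y^2)^{\alpha-1}\le(C'S)^{\alpha-1},$$
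where $C'$ depends only on $p,\sigma,\eta$.

The sets $U_t$ and $H_t$ are now fixed, so the factors of $Y$ are independent. Hölder's inequality gives
$$\mathbb P(\mathcal E)\le\big(\mathbb E[\mathbf 1_{\mathcal E}/Y]\big)^{1-1/\alpha}\big(\mathbb EY^{\alpha-1}\big)^{1/\alpha}\le\Big[M^{-S+o(1)}\big(C'S^{1+\alpha/2}\big)^n\Big]^{1-1/\alpha}.$$
Since $\kappa\le\sqrt S$ and $S$ is large, $\kappa\ln(C'S^{1+\alpha/2})\le\eta S/16$. This proves (11).

**Step 3: Inserting one burst barely changes the law.**

Fix $t\ge M^{(1+\eta)\Lambda}$ and let $W=\lceil M^{(1+\eta/2)\Lambda}\rceil$. Split the last $2LW$ frames up to time $t$ into $W$ slots. Let $\mathbb Q_i$ be the law with a burst in slot $i$ and ordinary frames elsewhere.

Under $\mathbb Q_i$, the end of slot $i$ is blind with probability $1-o(1)$. On this event, if $t$ is not blind, consider the last blind time $\tau<t$. Use (10) if $t-\tau\le2LS$, and (11) otherwise. Since $(1-\eta/8)S\ge(1+3\eta/4)\Lambda$, we get, uniformly in $i$,
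$$\mathbb Q_i(t\text{ is not blind})\le o(1)+2LW\,M^{-(1+3\eta/4)\Lambda+o(1)}=o(1). \tag{12}$$

Let $Z_i=d\mathbb Q_i/d\mathbb P$, where $\mathbb P$ is the original law. Each $Z_i$ is a function of the noise and the hidden columns in slot $i$. Under $\mathbb P$, the $Z_i$ are therefore independent and identically distributed, with mean one.

Put $\zeta=M^{(1+\eta/3)\Lambda}$. By (9) and the law of large numbers,
$$\mathbb E\big[Z_i\mathbf 1\{Z_i>\zeta\}\big]=\mathbb Q_i(Z_i>\zeta)=o(1).$$
The truncated variable $Z_i\mathbf 1\{Z_i\le\zeta\}$ has variance at most $\zeta$. Hence
$$\mathbb E\Big|\frac1W\sum_{i=1}^WZ_i-1\Big|\le o(1)+\sqrt{\zeta/W}=o(1).$$

Thus $\mathbb P$ is within $o(1)$ in total variation of the mixture $W^{-1}\sum_i\mathbb Q_i$. By (12), $t$ is blind with $\mathbb P$-probability $1-o(1)$. None of the bounds depends on $t$ or on the algorithm, so (7) completes the proof. ∎
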